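\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathtools,amsfonts,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\QA}{Q_{\mathcal A}}
\newcommand{\QB}{Q_{\mathcal B}}
\newcommand{\Ent}{\mathcal E_\ell}
\newcommand{\bX}{\boldsymbol X}

\title{Conditioning Once:\\ A Direct Proof of the Chain Decomposition of Proper Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The chain decomposition of Charpentier and Fernandes Machado writes an expected
proper loss as reliability plus information loss plus residual uncertainty, for
any two nested information levels. This note proves it by computing one
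conditional expectation, at the coarser level. The last two terms add up to a
linear function of the finer posterior, so that posterior can be replaced by its
conditional mean. What remains is the definition of the divergence. The proof
consists of three equalities and uses no intermediate decomposition. It covers
unbounded and infinite losses and gives the identity in conditional form. The
two facts it uses about the posteriors are also necessary for that form.
\end{abstract}

\section{Introduction}

A probabilistic classifier can incur loss for three reasons: it misreports what
it knows, it ignores available information, or the outcome is uncertain even
given that information. The main theorem of \citet[Theorem~2.2]{cfm}, their
\emph{chain decomposition}, says that these three contributions add up exactly
under every proper loss.

Such identities are usually proved by splitting the loss in two and then
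splitting one of the pieces again. It is simpler to start from the other side
and \emph{add the three terms before averaging them}. Two of them depend
nonlinearly on the finer posterior, but their sum is linear in it, and a single
conditioning then finishes the proof.

\subsection{Setup and notation}\label{sec:setup}

Let $Y$ be a random variable on $(\Omega,\cF,\mathbb P)$ with values in a finite
set $\cY$. Write $\Delta(\cY)$ for the set of probability vectors on $\cY$ and
$\delta_y$ for the point mass at $y$. A \emph{prediction} is a random element of
$\Delta(\cY)$. The posterior given a $\sigma$-algebra $\cA\subseteq\cF$ is the
prediction
\[
\QA:=\E[\delta_Y\mid\cA]=\mathbb P(Y\in\cdot\mid\cA).
\]
For a Borel loss $\ell:\Delta(\cY)\times\cY\to(-\infty,+\infty]$, with the
convention $0\cdot\infty=0$, put
\[
L(p,q):=\sum_{y\in\cY}\ell(p,y)\,q_y,\qquad \Ent(q):=L(q,q).
\]
The entropy $\Ent$ is assumed finite, as it is for every real-valued loss and
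for the log-loss. The divergence $d_\ell$ is defined by
\begin{equation}\label{eq:def}
d_\ell(p,q)+\Ent(q)=L(p,q),
\end{equation}
and $\ell$ is \emph{proper} if $d_\ell\ge0$.

A proper loss is bounded below, since $q=\delta_y$ gives
$\ell(p,y)\ge\ell(\delta_y,y)$. Adding a constant to $\ell$ adds that constant
to both sides of each decomposition below, so proper losses will be taken
nonnegative. All their expectations then exist in $[0,\infty]$. The only tools
needed are the textbook rules for conditional expectations of nonnegative
variables: additivity, the tower property, and $\E[UV\mid\cA]=U\,\E[V\mid\cA]$
for $\cA$-measurable $U$. (The last rule passes from bounded to
$[0,\infty]$-valued $U$ by monotone convergence.) Equalities between random
variables hold almost surely.

\subsection{Related work}

The split of a general proper score into calibration and refinement is due to
\citet{degroot} for two outcomes and to \citet{brocker} for finitely many.
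\citet{kull} give the three-term formula for classifiers, whose middle term, the
grouping loss, is estimated by \citet{perez}. For nested $\sigma$-algebras,
\citet[Proposition~2.4]{tasche} treats the Brier score and \citet{cfm} treat all
proper losses. That expected information equals expected reduction in
uncertainty is also a theme of \citet{frankel}. A version for general outcome
spaces, with $[0,\infty]$-valued scores, is in
\citet[Proposition~4.8]{benyamine}.

The closest argument is Br\"ocker's. The device of moving a conditional
expectation into the second argument of $L$ is taken from him: he applies it to
the outcome in his equation~(7) and to a finer posterior in his equation~(22)
(arXiv numbering). There the two steps serve separate decompositions, both
expressed relative to the marginal law of $Y$. What this note adds is the
arrangement in which they prove the chain identity directly, with neither of
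those decompositions.

\subsection{Contributions and organization}

\paragraph{Contributions.}
\begin{itemize}
\item[-] \textbf{A proof by one conditioning.} The chain decomposition is
derived from \eqref{eq:def} in one display, for every proper loss, with no
smoothness, strictness or integrability assumption.
\item[-] \textbf{A converse.} The proof uses only that two random vectors have
conditional mean $\QA$. Both facts can be recovered from the conditional
identity.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:dec} states the results and explains the argument.
Section~\ref{sec:disc} compares it with earlier ones. The proofs are in
Appendix~\ref{app:proofs}; the main one, Appendix~\ref{app:main}, depends only
on Section~\ref{sec:setup}.

\section{Decompositions}\label{sec:dec}

\subsection{The chain decomposition}

\begin{theorem}[Chain decomposition; \citealp{cfm}]\label{thm:chain}
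For every proper loss $\ell$, all $\sigma$-algebras
$\cA\subseteq\cB\subseteq\cF$ and every $\cA$-measurable prediction $T$,
\begin{equation}\label{eq:chain}
\E[\ell(T,Y)]
=\E[d_\ell(T,\QA)]+\E[d_\ell(\QA,\QB)]+\E[\Ent(\QB)].
\end{equation}
\end{theorem}

The proof shows more: \eqref{eq:chain} holds with each $\E[\,\cdot\,]$ replaced
by $\E[\,\cdot\mid\cA]$.

Here is the idea. Given $\cA$, the vectors $T$ and $\QA$ are known. Consider the
two affine maps
\[
q\longmapsto L(T,q)
\qquad\text{and}\qquad
q\longmapsto d_\ell(T,\QA)+L(\QA,q).
\]
The left side of \eqref{eq:chain} averages the first map at $q=\delta_Y$, and
the right side averages the second at $q=\QB$. Both random points have
conditional mean $\QA$, and at $q=\QA$ the two maps agree by \eqref{eq:def}. For
a binary outcome and a finite loss, they are two straight lines meeting above
the common mean.

Nothing else about the posteriors is used, and nothing less would do.

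\begin{proposition}[When does the conditional identity hold?]\label{prop:conv}
Let $P$ and $R$ be predictions, with $P$ being $\cA$-measurable. The identity
\begin{equation}\label{eq:general}
\E[\ell(T,Y)\mid\cA]=\E\big[d_\ell(T,P)+d_\ell(P,R)+\Ent(R)\mid\cA\big]
\end{equation}
holds for all proper losses $\ell$ and all $\cA$-measurable predictions $T$ if
and only if
\[
\E[\delta_Y\mid\cA]=\E[R\mid\cA]=P.
\]
\end{proposition}

\subsection{Calibration and grouping}

Suppose that a classifier reports $S=s(\bX)$ from features $\bX$, and put
$C:=Q_{\sigma(S)}$ and $Q:=Q_{\sigma(\bX)}$. Since
$\sigma(S)\subseteq\sigma(\bX)$, Theorem~\ref{thm:chain} gives the familiar
formula
\[
\E[\ell(S,Y)]
=\underbrace{\E[d_\ell(S,C)]}_{\text{reliability}}
+\underbrace{\E[d_\ell(C,Q)]}_{\text{grouping}}
+\underbrace{\E[\Ent(Q)]}_{\text{uncertainty}}.
\]
The Brier loss $\|p-\delta_y\|^2$ has $d_\ell(p,q)=\|p-q\|^2$ and
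$\Ent(q)=1-\|q\|^2$. The log-loss $-\log p_y$ has
$d_\ell(p,q)=\mathrm{KL}(q\|p)$, and its entropy is Shannon's. Predictions on
the boundary of the simplex need no separate treatment.

\subsection{Longer chains}

The same computation applies at each step of a filtration.

\begin{corollary}[Any number of levels]\label{cor:filt}
Let $\ell$ be proper, let $\cF_0\subseteq\dots\subseteq\cF_n\subseteq\cF$ be
$\sigma$-algebras, and put $Q_t:=Q_{\cF_t}$. Every $\cF_0$-measurable prediction
$T$ satisfies
\[
\E[\ell(T,Y)]
=\E[d_\ell(T,Q_0)]+\sum_{t=0}^{n-1}\E[d_\ell(Q_t,Q_{t+1})]+\E[\Ent(Q_n)].
\]
\end{corollary}

This is Theorem~5.3 of \citet{cfm}. The case $n=2$ gives their four-term
Theorem~2.6. The case $n=0$ is their one-level Theorem~2.1, on which their proof
of \eqref{eq:chain} rests and which is only a by-product here.

\section{Discussion and conclusion}\label{sec:disc}

\paragraph{Comparison with earlier proofs.}
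\citet{cfm} first prove the one-level theorem. They apply it to $T$ at level
$\cA$ and to $\QA$ at level $\cB$, and join the results by a third calculation,
$\E[\ell(\QA,Y)]=\E[\Ent(\QA)]$. In the present proof the auxiliary risk
$\E[\ell(\QA,Y)]$ never appears, and no loss is conditioned on $\cB$. The finer
level enters only through $\E[\QB\mid\cA]=\QA$.

The Pythagorean route, which \citet{tasche} follows for the Brier score, makes
two expansions and removes a cross term at each level. Here nothing is expanded
or subtracted, so there is no cross term whose integrability has to be checked
for unbounded losses.

In \citet{brocker}, the three-term identity for two forecasting schemes follows
by inserting his decomposition~(15) into his decomposition~(13), and then using
his equation~(12) to eliminate the marginal law of $Y$. Here that law is never
introduced. Table~\ref{tab:compare} summarizes these differences.

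\begin{table}[ht]
\centering\small
\caption{What each route to the three-term identity passes through.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Route & Intermediate identities & Losses conditioned on\\
\midrule
Br\"ocker & two decompositions about the marginal law & both levels\\
Tasche (Brier score) & two Pythagorean expansions & both levels\\
Charpentier--Fernandes Machado & one-level theorem twice, and a link & both levels\\
This note & none & the coarser level\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Limitations.}
The earlier proofs are already short and elementary, so the saving is small in
absolute terms. It comes from removing steps; the tools are classical. The
step-by-step comparison covers the three derivations above, and the other works
are cited for their statements. Proposition~\ref{prop:conv} shows that the
inputs of the proof cannot be weakened, which is not a lower bound on the length
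of a proof.

\paragraph{Conclusion.}
Once its last two terms are added together, the chain decomposition is the
definition of the divergence, combined with the fact that the outcome and the
finer posterior have the same conditional mean.

\begin{thebibliography}{8}

\bibitem[Benyamine et~al.(2026)]{benyamine}
A.~Benyamine, E.~Berta, A.~Durmus, F.~Bach and M.~I. Jordan.
The do-no-harm contract: Towards modular updating in machine learning pipelines.
arXiv:2612.42330, 2026.

\bibitem[Br\"ocker(2009)]{brocker}
J.~Br\"ocker. Reliability, sufficiency, and the decomposition of proper scores.
\emph{Quarterly Journal of the Royal Meteorological Society}, 135:1512--1519,
2009. arXiv:0806.0813.

\bibitem[Charpentier and Fernandes~Machado(2026)]{cfm}
A.~Charpentier and A.~Fernandes~Machado.
Decomposing probabilistic scores: Reliability, information loss and uncertainty.
arXiv:2603.15232, 2026.

\bibitem[DeGroot and Fienberg(1983)]{degroot}
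M.~H. DeGroot and S.~E. Fienberg. The comparison and evaluation of forecasters.
\emph{The Statistician}, 32:12--22, 1983.

\bibitem[Frankel and Kamenica(2019)]{frankel}
A.~Frankel and E.~Kamenica. Quantifying information and uncertainty.
\emph{American Economic Review}, 109:3650--3680, 2019.

\bibitem[Kull and Flach(2015)]{kull}
M.~Kull and P.~Flach. Novel decompositions of proper scoring rules for
classification: Score adjustment as precursor to calibration.
In \emph{ECML PKDD}, 2015.

\bibitem[Perez-Lebel et~al.(2023)]{perez}
A.~Perez-Lebel, M.~Le~Morvan and G.~Varoquaux. Beyond calibration: Estimating
the grouping loss of modern neural networks. In \emph{ICLR}, 2023.
arXiv:2210.16315.

\bibitem[Tasche(2021)]{tasche}
D.~Tasche. Calibrating sufficiently. arXiv:2105.07283, 2021.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:main}

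\begin{proof}
By \eqref{eq:def}, the last two integrands in \eqref{eq:chain} add up to
$L(\QA,\QB)$. Given $\cA$, both $\QB$ (by the tower property) and $\delta_Y$
have mean $\QA$. Since $L(\QA,\cdot)$ and $L(T,\cdot)$ are linear with
$\cA$-measurable coefficients,
\[
\E\big[d_\ell(T,\QA)+L(\QA,\QB)\mid\cA\big]
=d_\ell(T,\QA)+L(\QA,\QA)
\overset{\eqref{eq:def}}{=}L(T,\QA)
=\E\big[L(T,\delta_Y)\mid\cA\big].
\]
As $L(T,\delta_Y)=\ell(T,Y)$, taking expectations gives \eqref{eq:chain}.
\end{proof}

\paragraph{Remark (improper losses).}
Propriety served only to make the terms nonnegative. For an arbitrary
real-valued Borel loss, the same display is valid whenever the four integrands
in \eqref{eq:chain} are integrable. Indeed, it holds on each event
$\{\max_y(|\ell(T,y)|+|\ell(\QA,y)|)\le m\}\in\cA$, where the coefficients are
bounded, and these events increase to $\Omega$.

\subsection{Proof of Proposition~\ref{prop:conv}}

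\begin{proof}
If both conditional means equal $P$, then $P=\QA$, and the display in
Appendix~\ref{app:main} holds with $R$ in place of $\QB$. This is
\eqref{eq:general}.

Conversely, put $M:=\E[R\mid\cA]$. By \eqref{eq:def} and linearity,
\eqref{eq:general} reads
\[
L(T,\QA)=d_\ell(T,P)+L(P,M).
\]
For each $j\in\cY$, the loss $\ell(p,y)=\mathbf 1_{\{y=j\}}$ is proper, with
$L(p,q)=q_j$ and $d_\ell=0$. These losses give $M=\QA$. Now take the Brier loss
and $T=\QA$. Subtracting $\Ent(\QA)$ from both sides leaves
$0=d_\ell(\QA,P)+d_\ell(P,\QA)=2\|P-\QA\|^2$, so $P=\QA$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:filt}}

\begin{proof}
Put $D_k:=d_\ell(T,Q_0)+\sum_{t<k}d_\ell(Q_t,Q_{t+1})$, which is
$\cF_k$-measurable, and $W_k:=D_k+\Ent(Q_k)$. For $k<n$, equation
\eqref{eq:def} gives $W_{k+1}=D_k+L(Q_k,Q_{k+1})$. Since
$\E[Q_{k+1}\mid\cF_k]=Q_k$,
\[
\E[W_{k+1}\mid\cF_k]=D_k+L(Q_k,Q_k)=W_k.
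\]
Also $W_0=L(T,Q_0)=\E[\ell(T,Y)\mid\cF_0]$. Hence
$\E[W_n]=\E[W_0]=\E[\ell(T,Y)]$.
\end{proof}

\end{document}
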